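# Smooth Schrödinger Bridges Recover Trajectories Beyond the Resolution Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Schrödinger bridges replace the Brownian reference process of trajectory inference by a smooth Gaussian process. We determine what this gains statistically. Suppose that $n$ trajectories of smoothness $\nu$ in $\mathbb R^d$ are observed without labels at $K$ times, with noise of size $r$, where $r^{-1/\nu}\le K\le r^{-1}$. When $n\gg r^{-d}$, the particles overlap in every snapshot and every Brownian Schrödinger bridge fails. We prove that the smooth bridge with soft marginal constraints still recovers the trajectories, locally in time, up to $n_\star=Kr^{1/\nu-d}$ particles. Beyond $n_\star$ no estimator can do so. The threshold is sharp up to a factor $r^{o(1)}$, and the dynamics need not be of gradient type. For sufficiently smooth Matérn trajectories, a linking step recovers complete paths up to the same threshold.

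## 1 Introduction

Trajectory inference asks for the paths followed by a population of particles, given unlabeled snapshots of their positions. The Schrödinger bridge (SB) answers with the law on paths that fits the snapshots and is closest in relative entropy to a reference process $R$, traditionally Brownian motion.

Hong, Shi and Niles-Weed [14] proposed taking $R$ to be a smooth Gaussian process, such as a Matérn process. They showed how to compute the resulting *smooth Schrödinger bridge* by lifting it to phase space. Their motivation was statistical: a smooth prior should pool information across snapshots. Their experiments support this, but their theory concerns computation, and they leave noisy observations to future work.

We ask how much information can be pooled, and whether the smooth SB extracts all of it. With noise of size $r$, a snapshot has about $r^{-d}$ resolution cells. A trajectory of smoothness $\nu$ has about $r^{-1/\nu}$ degrees of freedom at accuracy $r$. Comparing measurements with unknowns suggests that $K$ snapshots can determine at most

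$$n_\star:=\frac{K r^{-d}}{r^{-1/\nu}}$$

trajectories. For $K=1/r$ this is $r^{-(d+1-1/\nu)}$, so smoothness could be worth almost one additional spatial dimension.

It is not clear that any method comes close to this count. Near $n_\star$, each cell contains polynomially many particles, and a snapshot looks like a smooth density with faint fluctuations. We show that these fluctuations determine the trajectories, and that the smooth SB decodes them.

**Our contributions:**

- We prove that the smooth SB recovers the trajectories and their weights for $n$ up to $n_\star$, on time intervals during which a particle crosses many cells (Theorem 4.1). This covers arbitrary smooth paths whose positions and velocities are randomly perturbed.
- We prove that no estimator succeeds beyond $n_\star$ (Theorem 4.2), and that Brownian bridges already fail beyond $r^{-d}$ (Proposition 4.3). If each snapshot contains only $N<n$ samples, the threshold becomes $\sqrt{Nn_\star}$.
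- We recover complete Matérn trajectories up to the same threshold when $\nu$ is large enough for the dimension (Theorem 6.1). In dimension three, $\nu=3/2$ suffices.

## 2 Prior work

The basic consistency theorem for SB methods is due to Lavenant et al. [16], and Chizat et al. [7] developed a version for noisy data. It concerns a Brownian prior and diffusions with gradient drift. Some such restriction is needed for an infinite population, whose marginals do not determine rotational motion [22]. We consider a large finite population, whose fluctuations contain additional information. Our estimator has the penalized form of [7, 16], with the prior of [14] and a least-squares fit. Second-order priors were introduced in [6] and developed algorithmically in [5, 8].

Kunisky and Niles-Weed [15] analyze matching between two snapshots. In fixed dimension, almost exact matching there requires displacements smaller than the distance between particles. Wee et al. [21] show that additional views help in high dimension. In our setting the noise exceeds the distance between particles by a polynomial factor.

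The closest recovery results come from dynamic super-resolution. Alberti et al. [1] and Holler et al. [13] recover straight trajectories by convex optimization in phase space, assuming that some individual snapshots can be reconstructed. Liu and Ammari [17] show that motion helps when some frames are unresolved, for straight lines and a number of frames quadratic in the number of sources. Algorithms for measures on curves appear in [4, 9]. We know of no earlier result identifying $n_\star$, or showing that an SB attains it.

We use several established ideas. Lemma 5.2(b) is a discrete form of velocity averaging [10]. Linking local polynomials is familiar from filament detection [2]. The second-moment calculation in our lower bound is of the kind used for broken samples and permutation mixtures [3, 11].

## 3 Background

### 3.1 Smooth priors

Fix $d\ge1$ and an integer $m\ge2$, and put $\nu=m-1/2$. Let $R$ be the law on $C^{m-1}([0,1];\mathbb R^d)$ of a centered process with i.i.d. Matérn-$\nu$ coordinates, of fixed variance and length scale.

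Under $R$, the lift $\eta=(\gamma,\gamma',\dots,\gamma^{(m-1)})$ of a path $\gamma$ is a stationary solution of a linear SDE, with a nondegenerate Gaussian marginal [12]. Thus, for $t\ge s$,

$$\gamma(t)=\Pi e^{(t-s)F}\eta(s)+\zeta_s(t),\qquad \zeta_s(t)=\int_s^t h(t-u)\,dB_u. \tag{1}$$

Here $\Pi$ extracts the position, $F$ is a companion matrix, and $h$ is smooth with $h(u)\sim cu^{m-1}$ at zero. The *innovations* $\zeta_s$ on nonoverlapping intervals are independent.

### 3.2 Populations and snapshots

Let $t_k=k/K$ and write $\gamma_k=\gamma(t_k)$. We call $k=1,\dots,K$ the *frames*. The target is the path law $P=\frac1n\sum_i\delta_{\omega_i}$. Let $G$ be the density of $\mathcal N(0,r^2I)$, and put $q_k=G*P_k$, where $P_k$ is the marginal at $t_k$.

The snapshot $\mu_k$ is the empirical measure of $N$ points, generated in one of two ways.

- *Tracking:* $N=n$, and each position $\omega_{i,k}$ is observed once with noise $G$.
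- *Destructive sampling:* the $N$ points are drawn from $q_k$.

Given the trajectories, all observations are independent. Throughout, $r$ is small, $n$ and $N$ are bounded by a fixed power of $1/r$, and

$$r^{-1/\nu}\le K\le r^{-1},\qquad n\ge r^{-d}.$$

**Definition 3.1.** For $1\le L\le1/r$, the population is *$L$-regular* if $\omega_i(t)=g_i(t)+a_i+tb_i$, where:

1. the triples $(g_i,a_i,b_i)$ are independent;
2. $\|g_i\|_{C^\nu}$, $|a_i|$ and $|b_i|$ are at most $L$;
3. the law of $(g_i,a_i,b_i)$ is at most $L\,\pi_i(dg)\,da\,db$ for some probability measure $\pi_i$.

For example, the $g_i$ may be arbitrary deterministic curves in a Hölder ball, with $(a_i,b_i)$ uniform on a small ball. Stochastic dynamics are covered too.

**Lemma 3.2.** *Let $\omega_i=f_i+Z_i$, where the $f_i$ are deterministic and uniformly bounded in $C^\nu$. Let the $Z_i$ be i.i.d. from a fixed law whose density relative to $R$ has moments of all orders. For every $\alpha>0$, this population can be coupled with an $r^{-\alpha}$-regular one so that the two agree at all frames with probability $1-O(r^\infty)$.*

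By Girsanov's theorem, we may therefore add any bounded force to the SDE defining $R$. The force may be rotational, and may depend on time and velocity.

### 3.3 The estimator and its error

The smooth SB with soft constraints of strength $\beta>0$ is the minimizer $\hat Q$ of

$$\mathcal F(Q)=\mathrm D(Q|R)+\beta\sum_{k=1}^K\Big(\|G*Q_k\|_{L^2}^2-2\int G*Q_k\,d\mu_k\Big), \tag{2}$$

where $\mathrm D$ is relative entropy. For $u\in\mathcal H:=L^2(\mathbb R^d)^K$, define

$$\frac{dQ^u}{dR}(\gamma)=\frac1{Z(u)}\exp\Big(2\beta\sum_k G*(\mu_k-u_k)(\gamma_k)\Big),\qquad \Phi(u)=\beta\|u\|^2+\log Z(u).$$

**Lemma 3.3.** *The function $\Phi$ is strongly convex, with condition number at most $1+2\beta Kr^{-d}$. If $\hat u$ is its minimizer, then $\hat Q=Q^{\hat u}$ is the unique minimizer of (2).*

In particular, $\hat Q$ has the product form of the bridges in [14].

For a set $U$ of frames, let

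$$\ell_U(\gamma,\omega)=\frac1{|U|}\sum_{k\in U}\min\Big\{\frac{|\gamma_k-\omega_k|^2}{r^2},1\Big\},$$

and let $W_U(Q,P)$ be the optimal transport cost for $\ell_U$. Given $T\in[r^{1/\nu},1]$, fix any partition of the frames into consecutive blocks with $TK\le|U|\le3TK$, and set

$$\operatorname{Err}_T(Q)=\sum_U\frac{|U|}{K}\,W_U(Q,P)\in[0,1].$$

An error tending to zero means that, on most blocks, $Q$ reproduces the individual trajectories with the right weights and with accuracy $o(r)$. Even on the shortest blocks, a particle of unit speed crosses $r^{1/\nu-1}\gg1$ cells. The case $T=1$ concerns complete trajectories.

## 4 The recovery threshold

The difficulty of the problem is measured by

$$\theta:=\frac{n^2}{n_\star\min\{n,N\}}.$$

For tracking, $\theta=n/n_\star$. Put $\lambda=\log(1/r)$, and write $x\lesssim y$ if $x\le(L\lambda)^Cy$ for all small $r$. Appendix A lists our conventions, and omitted proofs are in Appendix B.

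**Theorem 4.1.** *Suppose that the population is $L$-regular and $\theta^{1/6}\le\varepsilon\le1$. Take $\beta=\varepsilon^{-2-1/\nu}n/n_\star$. In both observation models, for every $T\in[r^{1/\nu},1]$,*

$$\mathbb E\operatorname{Err}_T(\hat Q)\lesssim\varepsilon^{1-1/\nu}\,\frac{T}{r^{1/\nu}}.$$

For the populations of Lemma 3.2, the hidden factor is $r^{-o(1)}$. Take $\varepsilon=\theta^{1/6}$ and fix any $\alpha>0$. If $\theta\le r^\alpha$, the error then vanishes on blocks polynomially longer than $r^{1/\nu}$. If $\theta\le r^{\alpha+6/(\nu-1)}$, it vanishes for complete trajectories.

The first condition cannot be improved, even when the prior is correct.

**Theorem 4.2.** *Let the $\omega_i$ be i.i.d. with law $R$, and suppose that $\theta\ge r^{-\alpha}$ for a fixed $\alpha>0$. In both observation models, for $r^{1/\nu}\lambda^2\le T\le1$, every estimator $\tilde Q$ satisfies $\mathbb E\operatorname{Err}_T(\tilde Q)\to1$.*

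Together, the theorems place the critical population size at $\min\{n_\star,\sqrt{Nn_\star}\}$, up to a factor $r^{o(1)}$.

The smooth prior is essential. Say that $Q$ is of *Brownian type* if its law at the frames has the form

$$\exp\Big(-c\sum_k|x_{k+1}-x_k|^2\Big)\prod_k\mathfrak m_k(dx_k)$$

for some $c\ge0$ and $\sigma$-finite measures $\mathfrak m_k$. This includes the classical SB with any diffusivity and any discrete marginals. It also includes (2) with a Brownian prior and any $\beta$.

**Proposition 4.3.** *Let the $\omega_i$ be i.i.d. with law $R$, with $n\ge\lambda^2r^{-d}$ and $Kr^{1/\nu}\to\infty$. There is a constant $c_0>0$ such that, with probability tending to one, $\operatorname{Err}_T(Q)\ge c_0$ for every $Q$ of Brownian type and every $T\in[r^{1/\nu},1]$.*

## 5 From marginals to trajectories

This section proves Theorem 4.1 from three intermediate results. We may assume that $\varepsilon$ is smaller than any prescribed fixed power of $1/(L\lambda)$, since otherwise the theorem is trivial. Set

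$$M=(\varepsilon r)^{-1/\nu},\qquad J=\lfloor K/M\rfloor,\qquad\tau=J/K.$$

Since $Kr^{1/\nu}=n_\star r^d$, the hypotheses give

$$1\le nr^d\le2\varepsilon^5J,\qquad n^2r^d\le2\varepsilon^5JN,\qquad\tau^\nu\le\varepsilon r,\qquad\varepsilon^6\ge r. \tag{3}$$

Let $\varphi=(4\pi r^2)^{d/4}G$, which has unit $L^2$ norm. Define the following elements of $\mathcal H$:

$$A(\gamma)=(\varphi(\cdot-\gamma_k))_k,\qquad v(Q)=n\,\mathbb E_QA(\gamma)-\sum_iA(\omega_i).$$

The fluctuations of $\sum_iA(\omega_i)$ have squared norm of order $nK$. The first step shows that $\hat Q$ reproduces them, at a small cost in entropy.

**Lemma 5.1.** *We have $\mathbb E\,\mathrm D(\hat Q|R)\lesssim M$ and $\mathbb E\|v(\hat Q)\|^2\lesssim\varepsilon^2nK$.*

A *window* $w$ consists of $J$ consecutive frames $k_0+1,\dots,k_0+J$. Its time interval is $I_w=[s_w,s_w+\tau]$, where $s_w=t_{k_0}$. Let $O_w^\rho(\gamma,\omega)$ be the fraction of its frames at which $|\gamma_k-\omega_k|\le\rho$.

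**Lemma 5.2.**

*(a) For every fixed path $\gamma$ and $r\le\rho\lesssim r$, we have $\sum_i\mathbb E\,O_w^\rho(\gamma,\omega_i)^2\lesssim\varepsilon^5$.*

*(b) Let $\psi_1,\dots,\psi_K$ be functions, possibly depending on $g_i$, whose Fourier transforms satisfy $|\hat\psi_k(\xi)|^2\le Cr^d\min\{1,r|\xi|\}$. For every $u\in\mathcal H$,*

$$\mathbb E\Big|\sum_k\langle u_k,\psi_k(\cdot-\omega_{i,k})\rangle\Big|^2\lesssim r^d\|u\|^2.$$

We test the residual $v(Q)$ against translates of $\psi=-\frac2dr^2\Delta\varphi$, which satisfies the condition in (b). We have

$$\langle\varphi(\cdot-x),\psi(\cdot-y)\rangle=\kappa\Big(\frac{x-y}{r}\Big),\qquad \kappa(z)=\Big(1-\frac{|z|^2}{2d}\Big)e^{-|z|^2/4}.$$

Let $\kappa_w(\gamma,\omega)$ be the average of $\kappa((\gamma_k-\omega_k)/r)$ over $k\in w$.

Put $r_1=r\lambda$ and $r_2=r\lambda^{m+1}$. Call particle $i$ *isolated* on $w$ if $O_w^{2r_2}(\omega_i,\omega_j)\le\varepsilon^2/8$ for all $j\ne i$. An isolated particle may have many neighbors at every frame, but none stays with it for long.

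Give a path the label $\iota_w(\gamma)=i$ if $i$ is isolated and $|\gamma_k-\omega_{i,k}|\le r_2$ for all $k\in w$. There is at most one such $i$. If there is none, put $\iota_w(\gamma)=\bot$. Define the labeling error and the local entropy by

$$\operatorname{err}_w(Q)=Q(\iota_w=\bot)+\mathbb E_Q[\ell_w(\gamma,\omega_{\iota_w});\,\iota_w\ne\bot]+\sum_i\Big(\frac1n-Q(\iota_w=i)\Big)_+,$$

$$e_w(Q)=\mathrm D(Q^{\zeta_w}|R^{\zeta_w})+\tau\,\mathbb E_Q|\eta(s_w)|^2.$$

Here $Q^{\zeta_w}$ is the law under $Q$ of the innovation $\zeta_w:=\zeta_{s_w}|_{I_w}$.

**Proposition 5.3.** *Let $Q\ll R$ be any random law, possibly depending on the trajectories and the data. For every window $w$,*

$$\mathbb E\operatorname{err}_w(Q)\lesssim\delta_w:=\varepsilon+\varepsilon\,\mathbb Ee_w(Q)+\frac{\mathbb E\|v(Q)\|_w^2}{\varepsilon nJ},$$

*where $\|\cdot\|_w$ is the norm of $\mathcal H$ restricted to $w$.*

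This is the main step. A law that reproduces the fluctuations correlates more with each true trajectory than with an independent copy of it. The excess could come from paths that follow the trajectory, or from many brief encounters with it. Arranging those encounters for all $n$ particles takes more entropy than $Q$ has. So $Q$ must place mass about $1/n$ along almost every trajectory, which uses up almost all of its mass.

**Proof of Theorem 4.1.** Cover each block $U$ by a chain of windows contained in $U$. Space their starting frames $\lfloor J/2\rfloor$ apart, and align the last window with the end of $U$. Consecutive windows then share at least $J/2$ frames. By isolation, their labels agree unless one is $\bot$.

Couple $\gamma\sim\hat Q$ with a uniform index so that the index equals the first label of $\gamma$ with the largest possible probability. Since $\ell_U\le\sum_w\ell_w$, this gives

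$$W_U(\hat Q,P)\le\sum_{w\text{ in the chain of }U}\operatorname{err}_w(\hat Q).$$

The windows of all chains split into four families of disjoint windows. Within a family, the innovations are independent under $R$, so their relative entropies sum to at most $\mathrm D(\hat Q|R)$. Also $\mathbb E_{\hat Q}|\eta(s)|^2\le C(1+\mathrm D(\hat Q|R))$, by the entropy inequality (4) below. There are at most $4/\tau\le8M$ windows. Lemma 5.1 therefore gives $\sum_w\delta_w\lesssim\varepsilon M$, and so

$$\mathbb E\operatorname{Err}_T(\hat Q)\le3T\sum_U\mathbb EW_U(\hat Q,P)\lesssim T\varepsilon M.\qquad\square$$

## 6 Complete trajectories

Near the threshold, Theorem 4.1 allows a sampled path to switch occasionally between particles. We remove these switches by using the bridge on one window and extending from there.

Cover all frames by one chain $w_1,\dots,w_H$ as above. For a window $w$, consider the polynomials of degree at most $m-1$ whose derivatives at $s_w$, including the value, are bounded by $r^{-2}$. Let $\mathcal N_w$ be an $\varepsilon r$-net of them in the supremum norm on $I_w$, with $|\mathcal N_w|\le r^{-C}$. Define

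$$S_w(p)=\frac nJ\sum_{k\in w}\int\chi(y-p_k)\,d\mu_k(y),\qquad\chi=(4\pi r^2)^{d/4}\psi.$$

Given the trajectories, $S_w(p)$ has mean $\sum_i\kappa_w(p,\omega_i)$.

> **Algorithm 1: Linking**
>
> 1. Draw $\gamma\sim\hat Q$, and draw $j$ uniformly from $\{1,\dots,H\}$.
> 2. Maximize $S_{w_j}$ over the $p\in\mathcal N_{w_j}$ that are within $2r_2$ of $\gamma$ on $w_j$.
> 3. Move outward from $w_j$ in both directions. On each new window $w$, maximize $S_w$ over the $p\in\mathcal N_w$ that are within $2r_2$ of the preceding choice on their common frames.
> 4. At each frame, output the value of the polynomial chosen for the first window containing it.
>
> If a candidate set is empty, make an arbitrary choice.

**Theorem 6.1.** *Let $\omega_i=f_i+Z_i$, with $f_i$ as in Lemma 3.2 and $Z_i$ i.i.d. with law $R$. Suppose that $d(m-1)^2\ge2m-1$ and that $\theta\le r^\alpha$ for a fixed $\alpha>0$. Take $\varepsilon=\theta^{1/(6dm)}$ and $\beta$ as in Theorem 4.1. Then the law $Q^\sharp$ of the output of Algorithm 1, given the data, satisfies $\mathbb E\operatorname{Err}_1(Q^\sharp)\to0$.*

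The condition on $m$ holds for $\nu\ge7/2$ when $d=1$, for $\nu\ge5/2$ when $d=2$, and for $\nu\ge3/2$ when $d\ge3$. In these cases, Theorems 4.2 and 6.1 identify the threshold for complete trajectories.

## 7 Time complexity and practical considerations

The gradient of $\Phi$ is $2\beta(u_k-G*Q_k^u)_k$. Since $Q^u$ has product form, one forward and one backward pass of the continuous belief propagation algorithm of [14] give all its marginals. Our choice of $\beta$ is at most one. By Lemma 3.3, gradient descent therefore reduces $\|u-\hat u\|$ by a factor $\delta$ in $O(Kr^{-d}\log(1/\delta))$ passes.

As in the analysis of that algorithm, this count treats the message operators as exact. Given a sample from $\hat Q$, Algorithm 1 takes time polynomial in $1/r$ for fixed $d$ and $m$.

Tuning uses $r$, $n$ and the smoothness $\nu$. It does not use $L$ or the forces acting on the particles.

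## 8 Discussion and future directions

A smooth prior increases the number of recoverable trajectories by a polynomial factor, and the smooth SB attains the best possible exponent. The order of the prior matters: at $K=1/r$, the exponent rises from $d+1/3$ for second-order priors toward $d+1$.

Our results are asymptotic and in fixed dimension, and the rates away from the threshold are not optimized. Definition 3.1 requires a spread of velocities, so it excludes particles carried by a single deterministic velocity field. The lower bound concerns accuracy of order $r$ and does not rule out estimating coarser features.

Three questions remain. Does the bridge recover complete trajectories near $n_\star$ without linking? Do hard constraints, or the likelihood fit of [7], have the same threshold? How much is gained from frame rates above $1/r$?

## A List of notation

- $C,c$: positive constants depending on $d$, $R$ and the quantities declared fixed in a statement.
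- $x\lesssim y$: $x\le(L\lambda)^Cy$, where $\lambda=\log(1/r)$. We take $L=1$ when no regular population is involved.
- $O(r^\infty)$: smaller than every fixed power of $r$ as $r\to0$.
- $\mathbb E_Q$: integration over $\gamma\sim Q$ only. Plain $\mathbb E$ averages over the population, the data and any auxiliary variables.
- $[x]_\delta$: the number $x$ clipped to $[-\delta,\delta]$.
- $\sigma_i$: independent uniform signs.

## B Additional results and omitted proofs

### B.1 Auxiliary facts

We repeatedly use the entropy inequality

$$\mathbb E_Qf\le\mathrm D(Q|R)+\log\mathbb E_Re^f. \tag{4}$$

We also use three published results.

- **Contraction** [18]. If the $\phi_i$ are 1-Lipschitz, then
$$\mathbb E\sup_z\Big\{a(z)+\sum_i\sigma_i\phi_i(x_i(z))\Big\}\le\mathbb E\sup_z\Big\{a(z)+\sum_i\sigma_ix_i(z)\Big\}.$$
- **Rudelson's inequality** [19]. For $n\ge2$ vectors in a Hilbert space,
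$$\mathbb E\Big\|\sum_i\sigma_ix_i\otimes x_i\Big\|\le C\sqrt{\log n}\,\max_i\|x_i\|\,\Big\|\sum_ix_i\otimes x_i\Big\|^{1/2}.$$
If the vectors are independent, with squared norms at most $V$, and $\Sigma=\sum_i x_i\otimes x_i$, symmetrization gives $\mathbb E\|\Sigma\|\le2\|\mathbb E\Sigma\|+CV\log n$.
- **Matérn small balls** [20]. The Cameron–Martin space of $R$ is $H^m([0,1];\mathbb R^d)$, with an equivalent norm. For small $\rho$, $-\log R(\|\gamma\|_\infty\le\rho)\le C\rho^{-1/\nu}$.

Suppose $\|g\|_{C^\nu}\le L$. Extend $g$ to $\mathbb R$ and convolve it at scale $z$ with a kernel having $m-1$ vanishing moments. The result is within $CLz^\nu$ of $g$ and has squared $H^m$ norm at most $CL^2/z$. Taking $CLz^\nu=\rho/2$ and applying the Cameron–Martin formula gives

$$-\log R(\|\gamma-g\|_\infty\le\rho)\lesssim\rho^{-1/\nu}. \tag{5}$$

Let $p^\gamma$ be the Taylor polynomial of $\gamma$ of degree $m-1$ at $s_w$. By (1) and (3),

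$$\sup_{I_w}|\gamma-p^\gamma|\le C\varepsilon r\big(\tau^{1/2}|\eta(s_w)|+\tau^{-\nu}\|\zeta_w\|_\infty\big). \tag{6}$$

Integration by parts in (1) gives $\|\zeta_w\|_\infty\le C\tau^{m-1}\sup_{u\in I_w}|B_u-B_{s_w}|$. Hence $\tau^{-\nu}\|\zeta_w\|_\infty$ is uniformly sub-Gaussian under $R$.

Finally, let $p$ be a polynomial of degree at most $m-1$ with $|p|\le\rho$ on at least $xJ\ge2m$ frames of $w$. Then

$$\sup_{I_w}|p|\le C\rho\,x^{-(m-1)}. \tag{7}$$

To see this, choose $m$ of those frames separated by at least $xJ/(2m)$ and use Lagrange interpolation.

### B.2 Proof of Lemma 3.2

Affine functions belong to the Cameron–Martin space. Expanding along an orthonormal basis of them gives $Z=g+a+tb$, where, under $R$, the vector $(a,b)$ is nondegenerate Gaussian and independent of $g$.

Choose $\nu'\in(m-1,\nu)$ with $\nu-\nu'\le\alpha/4$. The norm $\|g\|_{C^{\nu'}}$ has all moments. Thus, with probability $1-O(r^\infty)$, this norm, $|a|$, $|b|$ and the density relative to $R$ are all at most $r^{-\alpha/4}$. Condition each particle on this event. The law of its triple is then at most $Cr^{-\alpha/4}\pi(dg)\,da\,db$ for a probability measure $\pi$.

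Mollify $g$ at scale $1/K$, and add disjoint smooth bumps to restore its values at the frames. The bumps have height at most $CK^{-\nu'}\|g\|_{C^{\nu'}}$. The resulting curve has $C^\nu$ norm at most $CK^{\nu-\nu'}\|g\|_{C^{\nu'}}\le Cr^{-\alpha/2}$. Adding $f_i$ gives the required population. $\square$

### B.3 Proof of Lemma 3.3

The Hessian of $\Phi$ is $2\beta I$ plus $4\beta^2$ times the covariance of $(G(\cdot-\gamma_k))_k$ under $Q^u$. This vector has squared norm at most $Kr^{-d}$, which proves the first claim. Expanding the definitions gives

$$\mathcal F(Q)+\Phi(u)=\mathrm D(Q|Q^u)+\beta\sum_k\|G*Q_k-u_k\|^2.$$

At the minimizer, $\hat u_k=G*Q_k^{\hat u}$. For $u=\hat u$, the right side therefore vanishes exactly when $Q=Q^{\hat u}$. $\square$

### B.4 Proof of Lemma 5.2

(a) For $k\ne l$, the map $(a,b)\mapsto(a+t_kb,a+t_lb)$ has Jacobian $|t_k-t_l|^d$. So the probability that $\omega_i$ is within $\rho$ of $\gamma$ at both frames is

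$$\lesssim\rho^d\min\{1,\rho K/|k-l|\}^d.$$

For $k=l$ it is $\lesssim\rho^d$. Summing over $k,l\in w$ and using $rK\le1$ gives $\mathbb E\,O_w^\rho(\gamma,\omega_i)^2\lesssim r^d/J$. Now apply (3).

(b) Fix $g$. Dominate the law of $(a,b)$ by $2Le^{-|b|^2/(2L^2)}\,da\,db$, apply Plancherel's theorem in $a$, and integrate in $b$. With $z_k(\xi)=\hat u_k(\xi)\overline{\hat\psi_k(\xi)}e^{i\xi\cdot g(t_k)}$, the result is at most

$$CL^{d+1}\int\sum_{k,l}z_k\bar z_l\,e^{-L^2|\xi|^2(t_k-t_l)^2/2}\,d\xi\;\lesssim\;\int\Big(1+\frac K{|\xi|}\Big)\sum_k|z_k|^2\,d\xi.$$

Here we bounded the norm of the matrix by its largest row sum. Since $(1+K/|\xi|)\min\{1,r|\xi|\}\le2$, the right side is $\lesssim r^d\|u\|^2$, uniformly in $g$. $\square$

### B.5 Proof of Lemma 5.1

Let $\Xi(\gamma)=\sum_kG*(\mu_k-q_k)(\gamma_k)$. We have $\beta=Mnr^d/(\varepsilon^2K)$. Completing the square shows that, up to a constant,

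$$\mathcal F(Q)=\mathcal G(Q)-2\beta\,\mathbb E_Q\Xi,\qquad \mathcal G(Q):=\mathrm D(Q|R)+(4\pi)^{-d/2}\,\frac{M\|v(Q)\|^2}{\varepsilon^2nK}.$$

*A competitor.* Draw $\tilde g_i$ from $R$ conditioned on $\|\tilde g_i-g_i\|_\infty\le\varepsilon r$. Let $Q^{(i)}$ be the law of $\tilde g_i+a_i+tb_i$, given the population, and put $Q'=\frac1n\sum_iQ^{(i)}$.

By (5), the law of $\tilde g_i$ has relative entropy $\lesssim M$. By (4) and the Cameron–Martin formula, shifting a law at most doubles its relative entropy and adds the squared Cameron–Martin norm of the shift. Convexity then gives $\mathrm D(Q'|R)\lesssim M$.

Write $v(Q')=\sum_iX_i$, where $X_i=\mathbb E_{Q^{(i)}}A-A(\omega_i)$. The $X_i$ are independent and $\|X_i\|^2\le\varepsilon^2K$. The $k$th component of $X_i$ has the form $\psi_k(\cdot-\omega_{i,k})$, where $\psi_k$ depends only on $g_i$ and $|\hat\psi_k(\xi)|\le r|\xi|\hat\varphi(\xi)$. Lemma 5.2(b) therefore gives $\|\mathbb EX_i\|^2\lesssim r^d$. By (3),

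$$\mathbb E\|v(Q')\|^2\lesssim\varepsilon^2nK+n^2r^d\lesssim\varepsilon^2nK.$$

Hence $\mathbb E\,\mathcal G(Q')\lesssim M$.

*The noise.* Partition space into cubes of side $r$. At each frame, the expected number of particles in a cube is $\lesssim nr^d$, and only $r^{-C}$ cubes can be occupied. Since $nr^d\ge1$, Chernoff's bound shows that the largest count has expectation $\lesssim nr^d$. Consequently,

$$\mathbb E\max_k\|q_k\|_\infty\lesssim1. \tag{8}$$

Given the population, $\Xi(\gamma)$ is a sum of independent centered terms bounded by $1/(Nr^d)$. Their total variance is at most $K\max_k\|q_k\|_\infty/(Nr^d)$. By (3),

$$\frac{4\beta}{Nr^d}\le8\varepsilon^3\le1,\qquad\frac{\beta^2K}{Nr^d}\le2\varepsilon M.$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$, conditional Jensen and (8) now give $\mathbb E\log\mathbb E_Re^{4\beta\Xi}\lesssim M$.

*Conclusion.* Optimality and (4) imply

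$$\mathcal G(\hat Q)\le\mathcal G(Q')-2\beta\,\mathbb E_{Q'}\Xi+\tfrac12\mathrm D(\hat Q|R)+\tfrac12\log\mathbb E_Re^{4\beta\Xi}.$$

The second term on the right has mean zero. So $\mathbb E\,\mathcal G(\hat Q)\lesssim M$, which gives both claims. $\square$

### B.6 Proof of Proposition 5.3

We have $\kappa(0)=1$, $|\kappa|\le1$ and

$$|\kappa_w|\le O_w^{r_1}+O(r^\infty),\qquad\kappa_w\le1-\ell_w/5. \tag{9}$$

The second inequality follows from $\kappa(z)\le e^{-|z|^2/4}$. By Lemma 5.2(a), for every fixed $\gamma$,

$$\sum_i\mathbb E\,\kappa_w(\gamma,\omega_i)^2\lesssim\varepsilon^5. \tag{10}$$

Let $(\omega_i')$ be a copy of the population, independent of everything else. Define the deterministic function $\bar\kappa(\omega)=\sum_j\mathbb E\,\kappa_w(\omega_j',\omega)$.

**Step 1: the correlation of $Q$ with true and independent trajectories.** Put $\Psi(\omega)=(\psi(\cdot-\omega_k))_{k\in w}$, and define

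$$\Gamma_Q(\omega):=n\,\mathbb E_Q\kappa_w(\gamma,\omega)-\bar\kappa(\omega)=\frac{\langle v(Q),\Psi(\omega)\rangle_w}{J}+\Big[\sum_j\kappa_w(\omega_j,\omega)-\bar\kappa(\omega)\Big].$$

By independence and (10), the bracket has second moment $\lesssim\varepsilon^5$ at $\omega=\omega_i'$. At $\omega=\omega_i$, the same holds after subtracting $\kappa_w(\omega_i,\omega_i)=1$.

For the first term, let $\Sigma=\sum_i\Psi(\omega_i)\otimes\Psi(\omega_i)$. Lemma 5.2(b) gives $\|\mathbb E\Sigma\|\lesssim nr^d\le J$, and $\|\Psi\|^2\le CJ$. Rudelson's inequality then gives $\mathbb E\|\Sigma\|\lesssim J$. By Cauchy–Schwarz,

$$\frac1n\sum_i\frac{|\langle v(Q),\Psi(\omega_i)\rangle_w|}{J}\le\frac{\varepsilon\|\Sigma\|}{J}+\frac{\|v(Q)\|_w^2}{\varepsilon nJ}.$$

The same argument applies to the $\omega_i'$. Therefore

$$\frac1n\sum_i\mathbb E|\Gamma_Q(\omega_i)-1|\lesssim\delta_w,\qquad\frac1n\sum_i\mathbb E|\Gamma_Q(\omega_i')|\lesssim\delta_w. \tag{11}$$

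**Step 2: brief encounters cannot explain the difference.** Split $\kappa_w=\kappa^{\rm s}+\kappa^{\rm b}$, where $\kappa^{\rm s}=[\kappa_w]_\varepsilon$. Let

$$\Gamma_Q^{\rm s}(\omega)=n\,\mathbb E_Q\kappa^{\rm s}(\gamma,\omega)-\bar\kappa(\omega).$$

Since $|\kappa^{\rm b}|\le\kappa_w^2/\varepsilon$ and the $\omega_i'$ are independent of $Q$, (10) and (11) give

$$\frac1n\sum_i\mathbb E|\Gamma_Q^{\rm s}(\omega_i')|\lesssim\delta_w. \tag{12}$$

To transfer this bound to the true trajectories, consider

$$\mathcal U=\sup_{Q^\circ}\Big\{\frac1n\sum_i\big(|\Gamma^{\rm s}_{Q^\circ}(\omega_i)|-\mathbb E|\Gamma^{\rm s}_{Q^\circ}(\omega_i')|\big)-2\varepsilon e_w(Q^\circ)\Big\},$$

where $Q^\circ$ ranges over deterministic laws with finite $e_w$. As a supremum of continuous functions of the trajectories, $\mathcal U$ is measurable. Symmetrization, followed by contraction with $\phi_i(x)=|x-\bar\kappa(\omega_i)/n|$, gives

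$$\mathbb E\,\mathcal U\le2\,\mathbb E\sup_{Q^\circ}\{\mathbb E_{Q^\circ}Y-\varepsilon e_w(Q^\circ)\},\qquad Y(\gamma)=\sum_i\sigma_i\kappa^{\rm s}(\gamma,\omega_i).$$

For fixed $\gamma$, (10) and the bound $\cosh x\le1+x^2$ on $[-1,1]$ give $\mathbb Ee^{Y(\gamma)/\varepsilon}\le e$.

We now use the lift to phase space. By (1), $Y$ is a function of $\eta=\eta(s_w)$ and $\zeta=\zeta_w$. It is $Cn/r$-Lipschitz in $\eta$, and $|Y|\le n\varepsilon$. Set

$$Y^*(\zeta)=\sup_{\tau|\eta|^2\le2n}Y(\eta,\zeta).$$

Then $Y(\eta,\zeta)-\varepsilon\tau|\eta|^2\le Y^*(\zeta)$ for every $\eta$. By (4),

$$\mathbb E_{Q^\circ}Y-\varepsilon e_w(Q^\circ)\le\varepsilon\log\mathbb E_Re^{Y^*/\varepsilon}.$$

A fixed net of $r^{-C}$ values of $\eta$ approximates $Y^*$ within $\varepsilon$. Hence $\mathbb Ee^{Y^*(\zeta)/\varepsilon}\le r^{-C}$ for each $\zeta$, and Jensen's inequality gives $\mathbb E\,\mathcal U\lesssim\varepsilon$.

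It follows that (12) also holds with $\omega_i$ in place of $\omega_i'$. Combining this with (11) yields

$$\mathbb E\sum_i\Big|\mathbb E_Q\kappa^{\rm b}(\gamma,\omega_i)-\frac1n\Big|\lesssim\delta_w. \tag{13}$$

**Step 3: how much one path can contribute.** Let $\mathcal I$ be the set of isolated particles. Conditioning on $\omega_i$ and using Lemma 5.2(a) gives $\mathbb P(i\notin\mathcal I)\lesssim\varepsilon^5/\varepsilon^4=\varepsilon$. Define

$$X(\gamma)=\sum_{i\in\mathcal I}(\kappa_w(\gamma,\omega_i)-\varepsilon)_+.$$

Since $\kappa^{\rm b}\le(\kappa_w-\varepsilon)_+$, (13) implies

$$1-\mathbb E\,\mathbb E_QX\lesssim\delta_w. \tag{14}$$

Call $\gamma$ *tame* if $|\eta(s_w)|\le r^{-2}$ and $\sup_{I_w}|\gamma-p^\gamma|\le r$. By (4), (6) and Markov's inequality,

$$Q(\text{not tame})\le C\varepsilon^2(1+e_w(Q)). \tag{15}$$

We establish three bounds on $X$.

*(i) Every path has $X\le2$.* For the indices contributing to $X$, put $x_i=O_w^{r_1}(\gamma,\omega_i)$, and let $x=\sum_i x_i$. By (9), $x_i\ge\varepsilon/2$ and $X\le x$. So there are at most $2x/\varepsilon$ such indices. By isolation, any two are simultaneously within $r_1$ of $\gamma$ on at most a fraction $\varepsilon^2/8$ of the frames. Apply Cauchy–Schwarz to the number of these particles within $r_1$ of $\gamma$ at a uniform frame:

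$$x^2\le x+(2x/\varepsilon)^2\varepsilon^2/8=x+x^2/2.$$

Hence $x\le2$.

*(ii) If $\iota_w(\gamma)=i$, then $X\le1-\ell_w(\gamma,\omega_i)/5$.* For $j\ne i$,

$$O_w^{r_1}(\gamma,\omega_j)\le O_w^{2r_2}(\omega_i,\omega_j)\le\varepsilon^2/8.$$

So only $i$ can contribute to $X$, and (9) applies.

*(iii) With probability at least $1-r$, every tame path with label $\bot$ has $X<1/2$.* Fix $p$ in the net $\mathcal N_w$ of Section 6. The events $\{O_w^{3r_1}(p,\omega_i)\ge\varepsilon/2\}$ are independent. By Lemma 5.2(a), their probabilities have sum $\lesssim\varepsilon^3$, which is at most one. Chernoff's bound and a union bound show that, with probability at least $1-r$, at most $C\lambda$ of these events occur for each $p\in\mathcal N_w$.

On this event, at most $C\lambda$ indices contribute to $X(\gamma)$ for any tame $\gamma$. If $X(\gamma)\ge1/2$, some isolated $i$ therefore has $O_w^{r_1}(\gamma,\omega_i)\ge c/\lambda$. The path $\omega_i$ is within $CL\tau^\nu\le r$ of its Taylor polynomial. Applying (7) to $p^\gamma-p^{\omega_i}$ gives

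$$\sup_{I_w}|\gamma-\omega_i|\le Cr\lambda^m\le r_2.$$

Thus $\iota_w(\gamma)=i$, which proves (iii).

**Step 4: conclusion.** The exceptional event in (iii) contributes only $O(r)$ to the expectations below. Outside it, (i)–(iii) give

$$\tfrac15\Big(\mathbf 1_{\{\iota_w=\bot\}}+\ell_w(\gamma,\omega_{\iota_w})\mathbf 1_{\{\iota_w\ne\bot\}}\Big)\le1-X(\gamma)+2\cdot\mathbf 1_{\{\gamma\text{ not tame}\}}.$$

By (14) and (15), the first two terms of $\operatorname{err}_w(Q)$ have expectation $\lesssim\delta_w$.

For $i\in\mathcal I$, the argument for (ii) shows that

$$\mathbb E_Q\kappa^{\rm b}(\gamma,\omega_i)\le Q(\iota_w=i)+\mathbb E_Q[(\kappa_w(\gamma,\omega_i)-\varepsilon)_+;\,\iota_w=\bot].$$

Summing over $i$ and using (i), the third term of $\operatorname{err}_w(Q)$ is at most

$$\frac{n-|\mathcal I|}{n}+\sum_i\Big|\mathbb E_Q\kappa^{\rm b}(\gamma,\omega_i)-\frac1n\Big|+2Q(\iota_w=\bot).$$

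Each of these has expectation $\lesssim\delta_w$. $\square$

### B.7 Proof of Theorem 4.2

We first bound the mutual information between the trajectories and the data:

$$\mathsf I:=I(\omega_1,\dots,\omega_n;\mu_1,\dots,\mu_K)\lesssim Kr^{-d}\min\{1,N/n\}. \tag{16}$$

When $N>n$, we prove this after changing the experiment by $o(1)$ in total variation. That suffices because the loss is bounded. The snapshots are conditionally independent, so it is enough to treat one of them.

*Tracking.* Partition space into cubes of diameter $r/2$, and reveal the cube from which each observation originated. A count with mean $x$ has entropy at most $\min\{\log(n+1),2\sqrt x\}$. Treating cubes inside and outside the ball of radius $\lambda$ separately, the vector of counts has entropy $\lesssim r^{-d}$. The expected number of occupied cubes is also $\lesssim r^{-d}$.

Given the counts, the cubes are independent. A cube with $j$ particles contains $j$ i.i.d. pairs $(x,y)$ of positions and observations. Let $\Lambda(x,y)$ be the density of one pair relative to the product of its marginals, and let $1,s_1,s_2,\dots$ be its singular values. By convexity of the $\chi^2$ divergence,

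$$\sum_{l\ge1}s_l^2\le\sup_{|x-x'|\le r/2}\chi^2\big(G(\cdot-x)\,\big|\,G(\cdot-x')\big)=e^{1/4}-1<\tfrac12.$$

The corresponding density for the two unordered lists is $\frac1{j!}\sum_\pi\prod_l\Lambda(x_l,y_{\pi(l)})$, summed over permutations. This is the kernel of the $j$th symmetric power of $\Lambda$. Its second moment is therefore the sum of all monomials of degree $j$ in $1,s_1^2,s_2^2,\dots$, which is at most $\prod_l(1-s_l^2)^{-1}\le2$. So each occupied cube contributes at most $\log2$ to the conditional mutual information. This proves (16).

*Sampling with $N\le n$.* One snapshot carries information at most $N\,\mathbb E\,\mathrm D(q_k|\bar q)$, where $\bar q=\mathbb Eq_k$ is Gaussian. Put $x=1/(nr^d)$. Pointwise, $\operatorname{Var}q_k\le x\bar q$, so Jensen's inequality gives

$$\mathbb E[q_k\log(q_k/\bar q)]\le\bar q\log(1+x/\bar q)\le\min\{x,\sqrt{x\bar q}\}.$$

The integral of the right side is $\lesssim x$, as required.

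*Sampling with $N>n$.* With probability $1-O(r^\infty)$, all positions at all frames lie in $[-\lambda,\lambda]^d$. Periodize $q_k$ on $[-2\lambda,2\lambda]^d$. Keep its Fourier coefficients with $|\xi|\le\lambda/r$ and round them to precision $e^{-\lambda^2}$. On the exceptional event, record a dummy value.

This statistic has entropy $\lesssim r^{-d}$. Outside the exceptional event it determines $q_k$ up to $O(r^\infty)$ in $L^1$, because $\hat G(\xi)=e^{-r^2|\xi|^2/2}$. Sample instead from a fixed representative density for each value of the statistic. This changes the experiment by $O(r^\infty)$ and gives (16).

*The information needed for recovery.* Fix $c\in(0,1)$. Let $D=\lceil Kr^{1/\nu}\lambda\rceil$ and $h_U=\lfloor|U|/D\rfloor\ge\lambda/3$. Split a block $U$ into residue classes modulo $D$.

By (1), given the path up to one frame of a class, each coordinate at the next frame has standard deviation at least a constant times $r\lambda$. That position is therefore within $r$ of any specified point with probability at most $C/\lambda$.

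If $\ell_U(\gamma,\omega_i)\le1-c$, the two paths are within $r$ on at least $ch_U$ frames of some class. Hence, for fixed $\gamma$, conditionally on the positions of $\omega_i$ before $U$,

$$\mathbb P\big(\ell_U(\gamma,\omega_i)\le1-c\big)\le D\,2^{h_U+1}(C/\lambda)^{ch_U-1}\le\frac cn\,e^{-h_U}$$

for small $r$.

Let $E_{iU}$ be the event that $\tilde Q\{\gamma:\ell_U(\gamma,\omega_i)\le1-c\}\ge c/n$. If $\omega_i|_U$ were conditionally independent of the data given its earlier positions, this event would have probability at most $e^{-h_U}$. The data processing inequality gives

$$\mathbb P(E_{iU})\le\frac{\mathsf I_{iU}+\log2}{h_U},$$

where $\mathsf I_{iU}$ is the mutual information between $\omega_i|_U$ and the data, given those earlier positions. By the chain rule and independence of the trajectories, $\sum_{i,U}\mathsf I_{iU}\le\mathsf I$. Using $|U|\le2Dh_U$ and (16),

$$\sum_U\frac{|U|}{K}\cdot\frac1n\sum_i\mathbb P(E_{iU})\le\frac{2D\,\mathsf I}{Kn}+\frac3\lambda\le\frac{\lambda^C}{\theta}+\frac3\lambda\longrightarrow0.$$

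Under any coupling of $\tilde Q$ and $P$, the event $\{\ell_U\le1-c\}$ has mass at most $c+\frac1n\sum_i\mathbf 1_{E_{iU}}$. Therefore $\liminf\mathbb E\operatorname{Err}_T(\tilde Q)\ge(1-c)^2$. Let $c\to0$. $\square$

### B.8 Proof of Proposition 4.3

The idea is that a law of Brownian type gives two paths that bounce off each other at least as much weight as two paths that cross.

By subdividing, it suffices to bound $W_U$ from below for blocks whose size $j=|U|$ lies in $[Kr^{1/\nu},3Kr^{1/\nu}]$. With probability tending to one, every velocity $\omega_i'$ varies by at most one on every such block.

Put $V=3(\sqrt d+3)$, and divide $[0,1]^d$ into cubes $\mathcal C$ of side $1/K$. For a step $(k,k+1)$, let $\mathcal I_{\mathcal C}^\pm$ be the set of particles with

$$\tfrac12(\omega_{i,k}+\omega_{i,k+1})\in\mathcal C,\qquad|K(\omega_{i,k+1}-\omega_{i,k})\mp V\mathbf e_1|\le1.$$

The midpoint and the difference quotient are jointly Gaussian, with a nondegenerate limiting covariance. Since $n\ge\lambda^2K^d$, all these sets have size at least $cnK^{-d}$ with probability tending to one. The rest of the argument is deterministic.

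Couple $\gamma\sim Q$ with a uniform index $i$, and let $z$ be the mean of $\ell_U(\gamma,\omega_i)$. Say that $\gamma$ *follows* $i$ if $\ell_U(\gamma,\omega_i)<1/20$ and the paths are within $r$ at frames $k$ and $k+1$. By averaging, we can choose the step in the middle third of $U$ so that this fails with probability at most $28z$. Let $\mathcal A_{\mathcal C}^\pm$ be the set of paths following some member of $\mathcal I_{\mathcal C}^\pm$. Then

$$\sum_{\mathcal C}\min\{Q(\mathcal A_{\mathcal C}^+),Q(\mathcal A_{\mathcal C}^-)\}\ge c-28z. \tag{17}$$

Take $\gamma\in\mathcal A_{\mathcal C}^+$ and $\tilde\gamma\in\mathcal A_{\mathcal C}^-$. The vectors $K(\gamma_k-\tilde\gamma_k)$ and $K(\gamma_{k+1}-\tilde\gamma_{k+1})$ are within $\sqrt d+3$ of $-V\mathbf e_1$ and $V\mathbf e_1$, respectively. Their inner product is negative, so exchanging the paths after frame $k$ decreases the sum of squared increments. The exchange preserves $(\prod_k\mathfrak m_k)^{\otimes2}$. It therefore maps $\mathcal A_{\mathcal C}^+\times\mathcal A_{\mathcal C}^-$ to a set of at least the same $Q\otimes Q$ measure.

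Call a path *stray* if its loss $\ell_U$ against every particle is at least $1/20$. Then $Q(\text{stray})\le20z$. We claim that both exchanged paths are stray.

Suppose instead that one has loss below $1/20$ against $\omega_l$. In the first third of $U$, the path $\omega_l$ is within $2r$ of one of the followed particles at all but $j/10$ frames. This includes two frames at least $j/5$ apart, and between them the difference quotients of the two particles differ by at most $20rK/j\le1$. In the last third, the same holds for the other followed particle. So $\omega_l$ has one difference quotient within $3$ of $V\mathbf e_1$ and another within $3$ of $-V\mathbf e_1$. This contradicts the bound on the variation of its velocity.

At frame $k$, both exchanged paths lie in the $(V+2)/K$-neighborhood $\mathcal C^*$ of $\mathcal C$. Hence

$$Q(\text{stray},\,\gamma_k\in\mathcal C^*)^2\ge Q(\mathcal A_{\mathcal C}^+)\,Q(\mathcal A_{\mathcal C}^-).$$

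The neighborhoods have bounded overlap. Taking square roots, summing and using (17) gives $Cz\ge c-28z$. $\square$

### B.9 Proof of Theorem 6.1

By Lemma 3.2, our earlier estimates apply with hidden factors $r^{-o(1)}$. Note that $\varepsilon\le r^c$. Put $\delta=\lambda^{-2}$ and $\rho=r\lambda^{m+2}$.

*Polynomial approximation.* By (6) and Gaussian tails, with probability tending to one, every trajectory is within $o(r)$ of its Taylor polynomial, and of an element of $\mathcal N_w$, on every window. We work on this event.

*Most particles have no long encounter.* Call $i$ *solitary* if $O_w^\rho(\omega_i,\omega_j)<\delta/2$ for every $j\ne i$ and every window of the chain. If this fails for $(j,w)$, then (7) bounds the Taylor polynomial of $\omega_i-\omega_j$ by $r\lambda^C$ on $I_w$. Hence

$$|(\omega_i-\omega_j)^{(l)}(s_w)|\le r\lambda^C\tau^{-l},\qquad0\le l<m.$$

These derivatives have a uniformly bounded joint density. Sum over $j$ and the $O(1/\tau)$ windows. Since $n\le\theta r^{1/\nu-d-1}$ and $\tau\asymp(\varepsilon r)^{1/\nu}$, the total probability is at most

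$$\lambda^Cn\,r^{dm}\tau^{-1-dm(m-1)/2}\le\lambda^C\,\theta\,\varepsilon^{-dm}\,r^{\frac{d(m-1)^2}{2m-1}-1}\le\lambda^C\theta^{5/6}.$$

So the expected fraction of solitary particles tends to one.

*The scores are uniformly accurate.* We claim that, with probability tending to one, uniformly over the chain and over $p\in\mathcal N_w$,

$$S_w(p)=\sum_j\big(\kappa_w(p,\omega_j)-[\kappa_w(p,\omega_j)]_\delta\big)+o(1). \tag{18}$$

By (8), we may assume $\max_k\|q_k\|_\infty\le1/\varepsilon$. We have $\|\chi\|_\infty\le C$ and $\|\chi\|_2^2\le Cr^d$. Given the trajectories, (3) then shows that $S_w(p)$ is a sum of independent terms of size at most $C\varepsilon^5$, with total variance at most $C\varepsilon^4$.

Next, $\sum_j[\kappa_w(p,\omega_j)]_\delta$ is a sum of independent terms of size at most $\delta$. By (10), its variance is at most $r^{-o(1)}\varepsilon^5$. Bernstein's inequality shows that each of these two sums is within $\lambda^{-1/2}$ of its mean, except with probability $O(r^\infty)$. This permits a union bound over the nets.

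It remains to bound the mean of the clipped sum. The function $\kappa$ is a multiple of the Laplacian of a Gaussian, and the densities of the $\omega_{j,k}$ have uniformly bounded second derivatives. Integration by parts gives $|\mathbb E\,\kappa_w(p,\omega_j)|\le Cr^{d+2}$. By (10), the mean of the clipped sum has absolute value at most

$$Cnr^{d+2}+r^{-o(1)}\varepsilon^5/\delta=o(1).$$

This proves (18).

*Induction along the chain.* Suppose $i$ is solitary and $p\in\mathcal N_w$ is within $\rho/2$ of $\omega_i$ on $w$. By (9), the terms with $j\ne i$ in (18) vanish, so

$$S_w(p)=\kappa_w(p,\omega_i)+o(1). \tag{19}$$

By Lemma 5.1 and Proposition 5.3, the average of $\mathbb E\operatorname{err}_w(\hat Q)$ over the chain tends to zero. Thus the label of the sampled path on the starting window is asymptotically uniform, in expected total variation. In particular, it is a solitary particle $i$ with probability tending to one.

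On the starting window, every candidate is within $3r_2$ of $\omega_i$, and some candidate is within $o(r)$. By (19) and (9), the maximizer $p$ satisfies $\ell_w(p,\omega_i)=o(1)$. By (7), it is within $Cr$ of $\omega_i$ throughout the window.

Every candidate on the next window is then within $3r_2$ of $\omega_i$ on at least half its frames. By (7), it is within $Cr_2\le\rho/2$ on all of them. The net approximation of $\omega_i$ is again a candidate, so the same argument applies, with the same constants.

By induction, $\ell_w(p,\omega_i)=o(1)$ uniformly along the chain. The windows have bounded overlap, so the output has loss $o(1)$ against $\omega_i$ over all frames. Coupling the starting label with a uniform index proves that $\mathbb E\operatorname{Err}_1(Q^\sharp)\to0$. $\square$
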